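\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\hat\vartheta}
\newcommand{\cf}{\mathscr C}
\newcommand{\ecf}{\hat{\mathscr C}}
\newcommand{\dc}{d_{\mathrm c}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\sV}{\mathsf V}
\DeclareMathOperator{\Cov}{Cov}
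\DeclareMathOperator{\Var}{Var}

\title{Sharp Normal Approximation of a Minimum Distance Estimator\\ for Multiscale Langevin Diffusions in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Borodavka, Krumscheid and Pavliotis proved asymptotic normality of a minimum distance estimator (MDE) for the homogenized drift of a continuously observed, one-dimensional multiscale Langevin diffusion, and left higher dimensions open. We treat every dimension and every sampling step in $[0,1]$. At scale $\eps$ and time horizon $T$, the error of the normal approximation over convex sets is at most of order $T^{-1/2}+\eps+\sqrt T|b_\eps|$, where $b_\eps$ is an explicit oscillatory integral. None of the three terms can be improved in general, and the central limit theorem holds if and only if $\sqrt T b_\eps\to0$. This determines the exact range of horizons for the class of $C^k$ potentials and for the quadratic potential. For smooth potentials we also obtain a joint normal approximation when the effective diffusion matrix is unknown.
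\end{abstract}

\section{Introduction}
A particle that diffuses in a confining potential with small periodic ripples is described, on large scales, by a homogenized Langevin equation. Fitting this equation to a trajectory of the particle is a misspecified problem, because the trajectory still carries the fine structure that homogenization removes. The effect does not disappear with the period $\eps$ of the ripples: the maximum likelihood estimator is asymptotically biased unless the data are suitably subsampled \cite{PS}. Other remedies use martingale identities \cite{KPK} or filtered data \cite{AGPSZ,APZ,GZ}. Most guarantees for these methods concern iterated limits in $\eps$ and in the time horizon $T$, whereas a confidence region requires the law of the estimator at a given pair $(\eps,T)$.

Borodavka, Krumscheid and Pavliotis \cite{BKP} obtained such a law in a simultaneous limit. Their minimum distance estimator (MDE) matches the empirical characteristic function of the trajectory to that of the homogenized invariant measure. It is thus a maximum mean discrepancy estimator; see \cite{AFP} for these in time series. The main result, \cite[Proposition 4.3]{BKP}, gives asymptotic normality for a $C^k$ potential when $T=O(\eps^{-\gamma})$ with $\gamma<2k$. The state and the parameter are scalar, the observation is continuous, the effective diffusion coefficient is known, and there is no rate of convergence. The proof rests on the one-dimensional limit theorems of \cite{BK}; see \cite{BHKZ} for related work on density estimation. Higher dimensions are posed as a problem in \cite[Remark 4.4]{BKP}. Discrete data and an unknown diffusion coefficient are raised in \cite[Section 6]{BKP}.

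Several existing ideas enter our solution. Multiscale Gibbs measures satisfy a Poincar\'e inequality uniformly in $\eps$, by the perturbation principle of \cite{HoS}; see \cite{DP}. Nagaev's spectral method \cite{N} turns a spectral gap into a Berry--Esseen bound, and uniform bounds for scalar $M$-estimators of Markov chains were derived in this way in \cite{FHL,HLP}. For independent data, bounds over convex sets are given in \cite{SZ}. On the analytic side, the multiscale Langevin generator was homogenized in weighted Sobolev spaces in \cite{Z}, and uniform-in-time rates for the marginal laws of general multiscale systems were proved in \cite{XZ}. To compare asymptotic covariances we need an error bound that is also integrable in time. We obtain it from a weighted energy estimate with the classical correctors and flux correctors \cite{JKO}. No estimate on the solution of the $\eps$-dependent Poisson equation is required, which avoids the obstacle described in \cite[Remark 4.4]{BKP}.

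Our main result holds for any dimension of state and parameter, and uniformly in the sampling step $\delta\in[0,1]$, where $\delta=0$ means continuous observation. It states that
\[
\sup_{A\text{ convex}}\Big|\Pb\big(\sqrt T(\hvt_T-\vt_0)\in A\big)-\Nor(0,\Gamma_\delta)(A)\Big|
\le C\Big(\frac1{\sqrt T}+\eps+\sqrt T\,|b_\eps|\Big).
\]
Here $\Gamma_\delta$ is the asymptotic covariance for homogenized data, and $b_\eps$ is the mean of the influence function under the multiscale invariant measure. We show that each term is needed, and that $\sqrt Tb_\eps\to0$ is necessary and sufficient for the central limit theorem. For $C^k$ potentials this yields the range $T=O(\eps^{-2k})$, and any faster growth fails for some such potential. For the quadratic potential the threshold has the form $\eps^4\exp(c/\eps^2)$ with an explicit $c$. Finally, for smooth potentials, an MDE based on pairs of observations estimates drift and diffusion matrix jointly. It is asymptotically normal for $T=o(\eps^{-2})$, and for $T=o(\eps^{-4})$ if the ripples have a center of symmetry.

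Section \ref{sec:setting} defines the estimator, and Section \ref{sec:general} provides the normal approximation for Markov chains that serves as our tool. The main results are Theorem \ref{thm:main} and Corollary \ref{cor:clt} in Section \ref{sec:langevin}. Their optimality is proved in Section \ref{sec:sharp}. The unknown diffusion matrix is treated in Section \ref{sec:diffusion}, and Section \ref{sec:conclusion} lists what remains open. The homogenization estimates are proved in Appendix \ref{app}.

\section{Problem Setting and Approach}\label{sec:setting}
Fix a probability density $\varphi$ on $\R^d$. We regard $\mathcal H=L^2(\varphi;\C)$ as a real Hilbert space with inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g\varphi$ and norm $\|\cdot\|$, and we put $e_x(u)=\exp(iu\cdot x)$. A model is a family of characteristic functions $\cf_\vt$ indexed by an open bounded set $\Theta\subset\R^q$. The true parameter is $\vt_0\in\Theta$. For a path $X$ sampled with step $\delta\in[0,1]$, let
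\[
\ecf_T(X)=\frac1T\int_0^Te_{X(t)}\,dt\quad(\delta=0),\qquad
\ecf_T(X)=\frac\delta T\sum_{j=0}^{T/\delta-1}e_{X(j\delta)}\quad(\delta>0,\ T\in\delta\N).
\]
The MDE $\hvt_T$ is any measurable statistic that equals the minimizer of $\vt\mapsto\|\ecf_T(X)-\cf_\vt\|$ over $\Theta$ whenever this minimizer exists and is unique.

\medskip\noindent\textbf{Assumption (M).}
The map $\vt\mapsto\cf_\vt\in\mathcal H$ is $C^3$ near $\vt_0$. The matrix $J=(\langle\partial_i\cf_{\vt_0},\partial_j\cf_{\vt_0}\rangle)_{i,j\le q}$ is positive definite, and $d_\eta:=\inf_{|\vt-\vt_0|>\eta}\|\cf_\vt-\cf_{\vt_0}\|>0$ for every $\eta>0$.
\medskip

The influence function of the MDE is the bounded continuous function
\begin{equation}\label{eq:h}
h(x)=J^{-1}\langle\partial_\vt\cf_{\vt_0},\,e_x-\cf_{\vt_0}\rangle\in\R^q .
\end{equation}
Its components are linearly independent. Indeed, if $v\cdot h\equiv0$, integrate this identity against the law with characteristic function $\cf_\vt$ and differentiate at $\vt_0$ to get $v=0$.

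Our approach is to view the MDE as a smooth function of $\ecf_T$, and to expand it at the invariant law of the data instead of the invariant law of the model.

\begin{Lemma}\label{lem:G}
Assume (M). There is $r>0$ such that, for $\|c-\cf_{\vt_0}\|\le2r$, the function $\vt\mapsto\|c-\cf_\vt\|$ has a unique minimizer $G(c)$. The map $G$ is $C^2$, and $DG$ and $D^2G$ are bounded on this ball. Moreover $DG(\cf_{\vt_0})=J^{-1}\langle\partial_\vt\cf_{\vt_0},\cdot\rangle$, and with $b=DG(\cf_{\vt_0})(c-\cf_{\vt_0})$,
\begin{equation}\label{eq:relative}
|G(c)-\vt_0-b|\le C\|c-\cf_{\vt_0}\|\,|b|.
\end{equation}
\end{Lemma}
\begin{proof}
The gradient $F(\vt,c)=\langle\partial_\vt\cf_\vt,\cf_\vt-c\rangle$ of $\frac12\|c-\cf_\vt\|^2$ is $C^2$, and
\[
\partial_\vt F(\vt,c)=J+O(|\vt-\vt_0|+\|c-\cf_{\vt_0}\|).
\]
Choose $\eta$ so that $\partial_\vt F\ge J/2$ when $|\vt-\vt_0|\le2\eta$ and $\|c-\cf_{\vt_0}\|\le\eta$. If also $2\|c-\cf_{\vt_0}\|<d_\eta$, then $\|c-\cf_\vt\|>\|c-\cf_{\vt_0}\|$ whenever $|\vt-\vt_0|>\eta$. Hence a minimizer exists, and by strict convexity it is the only zero of $F(\cdot,c)$ in the ball of radius $2\eta$. The implicit function theorem gives the regularity of $G$ and the formula for $DG$, after decreasing $r$. Finally,
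\[
Jb=F(G(c),c)-F(\vt_0,c)=\big(J+O(\|c-\cf_{\vt_0}\|)\big)(G(c)-\vt_0),
\]
which gives \eqref{eq:relative} for small $r$.
\end{proof}

For finite measures on $\R^q$, let $\dc(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$, where $A$ ranges over closed convex sets. By inner regularity, convex Borel sets give the same value. A random vector in $\dc$ stands for its law. With $B_t$ the closed ball of radius $t$ about $0$, put
\[
A^t=A+B_t,\qquad A^{-t}=\{x:x+B_t\subset A\},\qquad\partial_tA=A^t\setminus A^{-t}.
\]
For $\Gamma,\Gamma'$ in a compact set of positive definite matrices and all $b\in\R^q$,
\begin{gather}
\Nor(b,\Gamma)(\partial_tA)\le Ct,\label{eq:shell}\\
\dc\big(\Nor(b,\Gamma'),\Nor(0,\Gamma)\big)\asymp\min\{1,|b|+|\Gamma'-\Gamma|\}.\label{eq:gauss}
\end{gather}
For \eqref{eq:shell} see \cite[Section 3]{BR}. The upper bound in \eqref{eq:gauss} follows from Pinsker's inequality. For the lower bound, take a unit vector $v$. The half-space $\{v\cdot x\le0\}$ bounds the distance below by $c\min\{1,|v\cdot b|\}$, and $\{v\cdot x\le1\}$ bounds it below by $c|v^\top(\Gamma'-\Gamma)v|-C|b|$. These two estimates give the claim.

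\section{Asymptotic properties}\label{sec:general}
In this section the data come from a Markov chain $(Y_j)_{j\ge1}$ on a measurable space $E$, with kernel $Q$ and invariant law $\pi$. We write $\Pi f=\pi(f)$. The argument follows the spectral method of \cite{N,FHL}. We give it in full because the constants must not depend on the chain, except through $M$ and $\rho$ in the following condition.

\medskip\noindent\textbf{Assumption (E).}
There are $M\ge1$ and $\rho\in(0,1)$ such that $\|Q^n-\Pi\|_{L^2(\pi)}\le M\rho^n$ for all $n\ge0$, and $Y_1$ has a $\pi$-density whose $L^2(\pi)$-norm is at most $M$.
\medskip

Covariances of complex variables are taken without conjugation. For bounded $\pi$-centered $f,g$, put $S_n(f)=n^{-1/2}\sum_{j=1}^nf(Y_j)$ and $\sV(f,g)=\sum_{j\in\Z}\Cov(f(Y_0),g(Y_j))$, the latter computed for the stationary chain.

\begin{Lemma}\label{lem:nagaev}
Assume (E) and let $\rho_1=(1+\rho)/2$. There are $\kappa,C>0$, depending only on $M$ and $\rho$, such that for centered $w\colon E\to\C$ with $\|w\|_\infty\le\kappa$,
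\begin{equation}\label{eq:laplace}
\E\exp\Big(\sum_{j=1}^nw(Y_j)\Big)=e^{n\Lambda(w)}(1+a(w))+r_n(w),
\end{equation}
where $|\Lambda(w)-\frac12\sV(w,w)|\le C\|w\|_\infty^3$, $|a(w)|\le C\|w\|_\infty$ and $|r_n(w)|\le C\rho_1^n$.
\end{Lemma}
\begin{proof}
Let $\nu$ be the law of $Y_1$ and $Q_wf=e^wQf$. The left side of \eqref{eq:laplace} equals $\nu(Q_w^n1)$. The resolvent
\[
(z-Q)^{-1}=\frac{\Pi}{z-1}+\sum_{n\ge0}z^{-n-1}(Q^n-\Pi)
\]
is bounded in terms of $M$ and $\rho$ on $\{|z|\ge\rho_1,\ |z-1|\ge(1-\rho_1)/2\}$. By a Neumann series, so is $(z-Q_w)^{-1}$ if $\|w\|_\infty\le2\kappa$ and $\kappa$ is small. Integration over the two boundary circles gives $Q_w^n=e^{n\Lambda(w)}\Pi_w+O(\rho_1^n)$. Here $\Pi_w$ is a projection of rank one, $\Lambda$ and $\Pi_w$ are bounded and holomorphic in $w$, $\Lambda(0)=0$, and $\Pi_0=\Pi$. This proves \eqref{eq:laplace} with $a(w)=\nu(\Pi_w1)-1$.

Now take $\nu=\pi$, replace $w$ by $zw$, differentiate \eqref{eq:laplace} once and twice at $z=0$, divide by $n$, and let $n\to\infty$. The first two derivatives of $z\mapsto\Lambda(zw)$ at $0$ are found to be $0$ and $\sV(w,w)$. Cauchy's estimates give the bounds on $\Lambda$ and $a$.
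\end{proof}

The exponential weight in the next lemma lets us control the nonlinear part of the MDE without losing a logarithm.

\begin{Lemma}\label{lem:tilt}
Assume (E). Let $f\colon E\to\R^q$ and $g\colon E\to\R$ be centered and bounded by $M$, with $\sV(f,f)\ge M^{-1}I$. Define
\[
\nu_n(A)=\E\big[e^{S_n(g)};\,S_n(f)\in A\big],\qquad
\gamma=e^{\sV(g,g)/2}\,\Nor\big(\sV(f,g),\sV(f,f)\big).
\]
Then $\dc(\nu_n,\gamma)\le C(M,\rho,q)\,n^{-1/2}$.
\end{Lemma}
\begin{proof}
We may assume that $n$ is large. Let $s\in\C^q$ with $|\operatorname{Im}s|\le1$ and $|s|\le2\kappa_1\sqrt n$, and put $w=(g+is\cdot f)/\sqrt n$. The Fourier transform of $\gamma$ is $\hat\gamma(s)=\exp(n\sV(w,w)/2)$, and $|\hat\gamma(s)|\le Ce^{-2c|s|^2}$. If $\kappa_1$ is small, Lemma \ref{lem:nagaev} applies and
\[
n\big|\Lambda(w)-\tfrac12\sV(w,w)\big|\le Cn^{-1/2}(1+|s|^3)\le C+c|s|^2 .
\]
Therefore
\[
|\hat\nu_n(s)-\hat\gamma(s)|\le Cn^{-1/2}(1+|s|^3)e^{-c|s|^2}+C\rho_1^n .
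\]
By Cauchy's estimates, derivatives up to order $q+1$ obey a bound of the same form for real $|s|\le\kappa_1\sqrt n$. Take a Schwartz probability density $\psi$ with $\hat\psi$ supported in $B_1$, and let $\psi_\eta=\eta^{-q}\psi(\cdot/\eta)$ with $\eta=(\kappa_1\sqrt n)^{-1}$. The inequality $\|F\|_{L^1}\le C\sum_{|\beta|\le q+1}\|\partial^\beta\hat F\|_{L^1}$ yields $\|(\nu_n-\gamma)*\psi_\eta\|_{L^1}\le Cn^{-1/2}$.

It remains to apply the usual smoothing argument \cite[Section 11]{BR}. Choose $t$, a fixed multiple of $\eta$, with $\psi_\eta(B_t)=3/4$. For $|y|\le t$ we have $A\subset A^t-y\subset A^{2t}$. Thus \eqref{eq:shell} gives
\[
\big((\nu_n-\gamma)*\psi_\eta\big)(A^t)\ge\tfrac34\big(\nu_n(A)-\gamma(A)-Ct\big)-\tfrac14\dc(\nu_n,\gamma).
\]
The inclusions $A^{-2t}\subset A^{-t}-y\subset A$ bound $\gamma(A)-\nu_n(A)$ in the same way. Taking the supremum over $A$, we get $\frac12\dc(\nu_n,\gamma)\le Cn^{-1/2}$.
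\end{proof}

\begin{Proposition}\label{prop:chain}
Assume (M) and (E). Let $\xi\colon E\times\R^d\to\C$ be measurable with $|\xi|\le1$, viewed as a map from $E$ to $\mathcal H$. Suppose that $c_*=\pi(\xi)$ satisfies $\|c_*-\cf_{\vt_0}\|\le r$, and that $f=DG(c_*)(\xi-c_*)$ satisfies $\sV(f,f)\ge M^{-1}I$. Let $\hvt$ be the MDE computed from a random element $\ecf$ with $\|\ecf-n^{-1}\sum_{j=1}^n\xi(Y_j)\|\le M/n$. Then
\[
\dc\big(\sqrt n(\hvt-G(c_*)),\,\Nor(0,\sV(f,f))\big)\le Cn^{-1/2},
\]
where $C$ depends only on $M$, $\rho$ and the model.
\end{Proposition}
\begin{proof}
Put $Z=S_n(\xi-c_*)$, $S=S_n(f)=DG(c_*)Z$ and $N=1+\|Z\|^2$. For each $u$,
\[
|Z(u)|^4\le C\sum_\pm\big(e^{\pm\operatorname{Re}Z(u)}+e^{\pm\operatorname{Im}Z(u)}\big).
\]
Apply Lemma \ref{lem:tilt}, with a larger $M$ if necessary, to these four weights and to $g=0$. Use \eqref{eq:shell} and integrate against $\varphi$. Since $\|Z\|^4\le\int|Z|^4\varphi$, we obtain
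\begin{equation}\label{eq:weighted}
\E N^2\le C,\qquad\E[N^2;\,S\in\partial_tA]\le C(t+n^{-1/2})
\end{equation}
for all $t>0$ and closed convex $A$. In particular, $\|\ecf-c_*\|\le r$ outside an event of probability $O(1/n)$. In that case $\hvt=G(\ecf)$, and Taylor's formula shows that $R=\sqrt n(\hvt-G(c_*))$ satisfies $|R-S|\le C_1N/\sqrt n$. Splitting according to $2^j\le N<2^{j+1}$ and using \eqref{eq:weighted},
\begin{align*}
|\Pb(R\in A)-\Pb(S\in A)|
&\le\frac Cn+\sum_{j\ge0}4^{-j}\,\E\big[N^2;\,S\in\partial_{C_12^{j+1}/\sqrt n}A\big]\le\frac C{\sqrt n}.
\end{align*}
Lemma \ref{lem:tilt} with $g=0$ completes the proof.
\end{proof}

\section{Multiscale overdamped Langevin diffusion}\label{sec:langevin}
Let $\sigma>0$, $p\in C^2(\T^d)$ with $\T^d=\R^d/\Z^d$, and $\eps\in(0,1]$. The data solve
\begin{equation}\label{eq:multi}
dX_\eps=-\sigma\nabla U(X_\eps)\,dt-\frac1\eps\nabla p\Big(\frac{X_\eps}\eps\Big)dt+\sqrt{2\sigma}\,dW .
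\end{equation}
Put $m=e^{-p/\sigma}/\int_{\T^d}e^{-p/\sigma}$. Repeated spatial indices are summed. The correctors $\chi_j\in C^2(\T^d)$ and the symmetric positive definite matrix $K$ are defined by
\begin{equation}\label{eq:cell}
\partial_i\big(m(I_{ij}+\partial_i\chi_j)\big)=0,\qquad\int_{\T^d}\chi_j=0,\qquad K_{ij}=\int_{\T^d}m(I_{ij}+\partial_i\chi_j).
\end{equation}
The homogenized equation is
\begin{equation}\label{eq:hom}
dX=-\sigma K\nabla U(X)\,dt+\sqrt{2\sigma K}\,dW .
\end{equation}
For a periodic function $g$ we write $g^\eps(x)=g(x/\eps)$. The invariant densities of \eqref{eq:hom} and \eqref{eq:multi} are $\mu\propto e^{-U}$ and $\mu_\eps=m^\eps\mu/z_\eps$, where $z_\eps=\mu(m^\eps)$.

\medskip\noindent\textbf{Assumption (L).}
The potential $U$ is $C^1$, $\nabla U$ grows at most polynomially, and $\mu$ satisfies a Poincar\'e inequality. The model satisfies (M), $\cf_{\vt_0}$ is the characteristic function of $\mu$, the function $\partial_\vt\cf_{\vt_0}$ is bounded, and $\int|u|^2\varphi(u)\,du<\infty$.
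\medskip

Under (L), the measure $\mu$ has all moments \cite[Section 4.4]{BGL}, and $h\in C^2_b$. Both diffusions are non-explosive and reversible. Their semigroups $P_t^\eps$ and $P_t$ correspond to the Dirichlet forms $\sigma\mu_\eps(|\nabla f|^2)$ and $\sigma\mu(K\nabla f\cdot\nabla f)$ on $H^1(\mu)$, a space in which $C_c^\infty$ is dense; see \cite{FOT}. We denote the generator of $P_t$ by $\cA$.

An initial law is called \emph{admissible} if it has compact support or a $\mu$-density in $L^2(\mu)$. Constants depend on it only through a bound on the support or on the norm of the density. They never depend on $\eps$, $\delta$ or $T$.

\begin{Example}\label{ex:BKP}
The problem of \cite[Section 4]{BKP} has $d=q=1$, $U=\alpha V/\sigma$, $\vt_0=\alpha K$, and model densities proportional to $\exp(-\vt V/\bar\sigma)$, where $\bar\sigma=\sigma K$ is known. There $V\in C^k$ has polynomial growth and satisfies $xV'(x)\ge cx^2-C$. We understand the growth condition to include the derivatives up to order $k$, which is how it is used in \cite[Remark A.2]{BKP}. Then $\mu\in W^{k,1}$, and the Lyapunov argument of \cite{BBCG} gives the Poincar\'e inequality. The densities depend smoothly on $\vt$ in $L^1$, and identifiability is checked in \cite[Proposition 4.2]{BKP}. Thus the hypotheses of \cite[Proposition 4.3]{BKP} imply (L).
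\end{Example}

\begin{Lemma}\label{lem:mix}
Assume (L). There is $\lambda>0$ such that $\lambda\Var_{\mu_\eps}f\le\sigma\mu_\eps(|\nabla f|^2)$ and
\begin{equation}\label{eq:gap}
\|P_t^\eps f-\mu_\eps(f)\|_{L^2(\mu_\eps)}\le e^{-\lambda t}\|f\|_{L^2(\mu_\eps)}
\end{equation}
for all $\eps$, and such that \eqref{eq:gap} also holds for $P_t$ and $\mu$. For an admissible initial law and $t\ge t_0>0$, the law of $X_\eps(t)$ has a $\mu_\eps$-density with $L^2(\mu_\eps)$-norm at most $C(t_0)$.
\end{Lemma}
\begin{proof}
The ratio $\mu_\eps/\mu$ is bounded above and below uniformly in $\eps$. Hence, as in \cite{HoS},
\[
\Var_{\mu_\eps}f\le C\Var_\mu f\le C\mu(|\nabla f|^2)\le C\mu_\eps(|\nabla f|^2).
\]
The decay estimates follow. The last claim is immediate for an initial density in $L^2(\mu)$.

For compactly supported laws we use Moser's local bound \cite{Mo}, in the weighted form of \cite[Section 5]{SC}. It says the following. If $\varrho=\varrho(x)$ is measurable with $L^{-1}\le\varrho\le L$ on $x+B_1$, then every continuous weak solution of $\varrho\,\partial_tv=\sigma\nabla\cdot(\varrho\nabla v)$ on $\mathcal Q=(t_0/2,2t_0)\times(x+B_1)$ satisfies $|v(t_0,x)|\le C(d,\sigma,L,t_0)\|v\|_{L^2(\mathcal Q)}$. Take $\varrho=\mu_\eps$ and $v=P_t^\eps f$ with $f\in C_c^\infty$. This gives $|P_{t_0}^\eps f(x)|\le C\|f\|_{L^2(\mu_\eps)}$, uniformly in $\eps$ and for $x$ in a compact set. Duality proves the claim at $t_0$, and the $L^2$-contraction property proves it at later times.
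\end{proof}

Let $\cf_\eps$ be the characteristic function of $\mu_\eps$, and define the bias
\begin{equation}\label{eq:bias}
b_\eps=\mu_\eps(h)=\frac1{z_\eps}\int_{\R^d}(m^\eps-1)\,h\,\mu\,dx .
\end{equation}
The second equality holds because $\mu(h)=0$. Whenever $\|\cf_\eps-\cf_{\vt_0}\|\le r$, put $\vt_\eps=G(\cf_\eps)$ and $h_\eps(x)=DG(\cf_\eps)(e_x-\cf_\eps)$. The homogenized covariance matrices are
\[
\Gamma_0=2\int_0^\infty\Cov_\mu(h,P_th)\,dt,\qquad
\Gamma_\delta=\delta\sum_{j\in\Z}\Cov_\mu(h,P_{|j|\delta}h)\quad(\delta>0).
\]
Define $\Gamma_{\eps,\delta}$ by the same formulas with $\mu_\eps$, $P^\eps_t$ and $h_\eps$. If $-\cA\Phi=h$, then $(\Gamma_0)_{ij}=2\sigma\mu(K\nabla\Phi_i\cdot\nabla\Phi_j)$. In Example \ref{ex:BKP} this is the variance $\tau^2/J^2$ of \cite{BKP}, with the pairings there read as real inner products.

\begin{Lemma}\label{lem:param}
Assume (L). There is $\eps_0>0$ such that, for $\eps\le\eps_0$ and $\delta\in[0,1]$, we have $\|\cf_\eps-\cf_{\vt_0}\|\le r$ and
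\[
|\vt_\eps-\vt_0-b_\eps|\le C\eps|b_\eps|\le\tfrac12|b_\eps|,\qquad|\Gamma_{\eps,\delta}-\Gamma_\delta|\le C\eps .
\]
The matrices $\Gamma_\delta$ and $\Gamma_{\eps,\delta}$ lie in a fixed compact set of positive definite matrices. The map $\delta\mapsto\Gamma_\delta$ is continuous, and $\Gamma_0\le\Gamma_\delta\le\Gamma_0+C\delta^2I$.
\end{Lemma}
\begin{proof}
By \eqref{eq:means}, $|\cf_\eps(u)-\cf_{\vt_0}(u)|\le C\eps(1+|u|)$, so $\|\cf_\eps-\cf_{\vt_0}\|\le C\eps$. Since $b_\eps=DG(\cf_{\vt_0})(\cf_\eps-\cf_{\vt_0})$, Lemma \ref{lem:G} gives the estimate for $\vt_\eps$. It also gives
\begin{equation}\label{eq:heps}
\|h_\eps-h\|_\infty\le C\|\cf_\eps-\cf_{\vt_0}\|.
\end{equation}
By \eqref{eq:gap}, replacing $h_\eps$ by $h$ in $\Cov_{\mu_\eps}(h_\eps,P_t^\eps h_\eps)$ costs at most $C\eps e^{-\lambda t}$. Proposition \ref{prop:semigroup} then yields
\[
|\Cov_{\mu_\eps}(h_\eps,P_t^\eps h_\eps)-\Cov_\mu(h,P_th)|\le C\eps e^{-\lambda t/4}.
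\]
Integrating or summing in $t$ proves the covariance estimate.

For $v\ne0$, let $\varrho_v$ be the spectral measure of $v\cdot h$ with respect to $-\cA$. It is nonzero because the components of $h$ are linearly independent. It is carried by $[\lambda,\infty)$ and has a finite first moment. For $\delta>0$,
\[
v^\top\Gamma_0v=\int\frac2y\,\varrho_v(dy),\qquad v^\top\Gamma_\delta v=\int\delta\coth\Big(\frac{\delta y}2\Big)\varrho_v(dy).
\]
The remaining claims follow from $2/y\le\delta\coth(\delta y/2)\le2/y+\delta^2y/6$ and dominated convergence.
\end{proof}

We can now state the main result. It imposes no relation between $\eps$, $\delta$ and $T$.

\begin{Theorem}\label{thm:main}
Assume (L), and let $\hvt_T$ be the MDE computed from $X_\eps$ with an admissible initial law. There are $c,C>0$ such that, for all $\eps\le\eps_0$, $\delta\in[0,1]$ and $T\ge1$ (with $T\in\delta\N$ if $\delta>0$),
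\begin{equation}\label{eq:centered}
\dc\big(\sqrt T(\hvt_T-\vt_\eps),\,\Nor(0,\Gamma_{\eps,\delta})\big)\le\frac C{\sqrt T}.
\end{equation}
Moreover, the error $D=\dc\big(\sqrt T(\hvt_T-\vt_0),\Nor(0,\Gamma_\delta)\big)$ satisfies
\begin{equation}\label{eq:main}
c\min\big\{1,\sqrt T|b_\eps|+|\Gamma_{\eps,\delta}-\Gamma_\delta|\big\}-\frac C{\sqrt T}
\ \le\ D\ \le\ C\Big(\frac1{\sqrt T}+\eps+\sqrt T|b_\eps|\Big).
\end{equation}
\end{Theorem}
\begin{proof}
We may assume $T\ge2$. Let $\ell=1$ if $\delta=0$, and $\ell=\delta\lceil1/\delta\rceil\in[1,2]$ otherwise. The segments $Y_j=(X_\eps(j\ell+t))_{0\le t\le\ell}$, $j\ge1$, form a Markov chain on $C([0,\ell];\R^d)$. Its invariant law $\pi$ is the law of a stationary segment. For $F\in L^2(\pi)$, let $F_0(x)$ be the expectation of $F$ for a segment started at $x$. Then $\|F_0\|_{L^2(\mu_\eps)}\le\|F\|_{L^2(\pi)}$ and
\[
Q^jF(y)=P^\eps_{(j-1)\ell}F_0(y(\ell)),\qquad j\ge1.
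\]
The $\pi$-density of $Y_1$ is the $\mu_\eps$-density of $X_\eps(\ell)$, evaluated at $y(0)$. By Lemma \ref{lem:mix}, (E) therefore holds with constants independent of $\eps$ and $\delta$.

Take $n=\lfloor T/\ell\rfloor$ and $\xi(y)=\ecf_\ell(y)$. Then $\pi(\xi)=\cf_\eps$, and $n^{-1}\sum_{j=1}^n\xi(Y_j)$ is the empirical characteristic function over $[\ell,(n+1)\ell)$. It differs from $\ecf_T(X_\eps)$ by at most $C/n$. The function $f$ in Proposition \ref{prop:chain} is the average of $h_\eps$ over the observation times in one segment. Hence $\ell\,\sV(f,f)=\Gamma_{\eps,\delta}$, because both sides equal the limit, as $T\to\infty$, of $T$ times the covariance of the stationary average of $h_\eps$. By Lemma \ref{lem:param}, the proposition applies and gives
\[
\dc\Big(\sqrt T(\hvt_T-\vt_\eps),\,\Nor\big(0,\tfrac T{n\ell}\Gamma_{\eps,\delta}\big)\Big)\le\frac C{\sqrt T}.
\]
Since $T/(n\ell)=1+O(1/T)$, \eqref{eq:gauss} gives \eqref{eq:centered}.

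By translation invariance, $D$ differs from $\dc\big(\Nor(\sqrt T(\vt_\eps-\vt_0),\Gamma_{\eps,\delta}),\Nor(0,\Gamma_\delta)\big)$ by at most $C/\sqrt T$. Both bounds in \eqref{eq:main} now follow from \eqref{eq:gauss} and Lemma \ref{lem:param}.
\end{proof}

\begin{Corollary}\label{cor:clt}
Assume (L) and fix an arbitrary initial law. As $\eps\to0$, let $T_\eps\to\infty$ and let the sampling step converge to $\delta\in[0,1]$. Then $\hvt_{T_\eps}\to\vt_0$ in probability, and
\[
\sqrt{T_\eps}(\hvt_{T_\eps}-\vt_0)\Rightarrow\Nor(0,\Gamma_\delta)
\qquad\text{if and only if}\qquad\sqrt{T_\eps}\,b_\eps\to0 .
\]
If $\mu\in W^{k,1}(\R^d)$ and $\int|u|^k\varphi(u)\,du<\infty$, this condition holds whenever $T_\eps=O(\eps^{-2k})$.
\end{Corollary}
\begin{proof}
For a deterministic initial point, \eqref{eq:centered} and Lemma \ref{lem:param} give $\sqrt{T_\eps}(\hvt_{T_\eps}-\vt_\eps)\Rightarrow\Nor(0,\Gamma_\delta)$. Dominated convergence extends this to any initial law, and convergence in probability follows. A deterministic shift preserves the limit law exactly when it tends to zero, and $|\vt_\eps-\vt_0|\asymp|b_\eps|$. Under the last hypotheses $h\in C_b^k$, so $h\mu\in W^{k,1}$. Lemma \ref{lem:osc} then gives $b_\eps=o(\eps^k)$.
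\end{proof}

In Example \ref{ex:BKP}, the corollary contains \cite[Proposition 4.3]{BKP} and adds the endpoint $\gamma=2k$. For $d>1$ it solves the problem in \cite[Remark 4.4]{BKP}.

\section{Optimality of the bounds}\label{sec:sharp}
The lower bound in \eqref{eq:main} shows that the term $\sqrt T|b_\eps|$ is needed. We now examine the other two terms, and then determine the permitted horizons. Throughout this section $\delta=0$.

\subsection{The dependence on the time horizon}
Let $g$ be the first component of $h_\eps$. The probability laws $\nu_\pm=(1\pm g/\|g\|_\infty)\mu_\eps$ are admissible, uniformly in $\eps$.

\begin{Proposition}
In every model satisfying (L) there are $c,T_0>0$ such that, for all $T\ge T_0$ and $\eps\le\eps_0$, we have $D\ge c/\sqrt T$ for at least one of the initial laws $\nu_\pm$.
\end{Proposition}
\begin{proof}
We work with the stationary process. Let $R$ be the first component of $\sqrt T(\hvt_T-\vt_\eps)$, and let $L=T^{1/8}$. For $j=0,1,2$, put $Z_j=T^{-1/2}\int_{jL}^T(e_{X_\eps(t)}-\cf_\eps)\,dt$. Let $R_j$ be the first component of $\sqrt T(G(\cf_\eps+Z_j/\sqrt T)-\vt_\eps)$ if $\|Z_j\|\le r\sqrt T$, and $0$ otherwise. By \eqref{eq:gap}, $\E\|Z_j\|^2\le C$, and so $\E R_j^2\le C$. Outside an event of probability $O(1/T)$, Lemma \ref{lem:G} gives $R=R_0$, $|R_0-R_1|+|R_1-R_2|\le CL/\sqrt T$, and
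\[
R_0-R_1=\frac1{\sqrt T}\int_0^Lg(X_\eps(t))\,dt+O\Big(\frac LT(\|Z_0\|+\|Z_1\|)\Big).
\]
Write $g_t=g(X_\eps(t))$ and $F=\arctan$. Taylor's formula yields
\[
\E[g_0F(R)]=\E[g_0F(R_1)]+\frac1{\sqrt T}\,\E\Big[F'(R_2)\int_0^Lg_0g_t\,dt\Big]+O(L^2/T).
\]
The variable $R_j$ depends only on the path after time $jL$. By the Markov property and \eqref{eq:gap}, the first term on the right is $O(e^{-\lambda L})$, and the second expectation equals
\[
\tfrac12(\Gamma_{\eps,0})_{11}\,\E F'(R_2)+O(Le^{-\lambda L}).
\]
Jensen's inequality gives $\E F'(R_2)\ge(1+\E R_2^2)^{-1}\ge c$. Thus $\E[g_0F(R)]\ge c/\sqrt T$ for large $T$. On the other hand, if $D_\pm$ denotes the value of $D$ under $\nu_\pm$, then
\[
\frac{2\,\E[g_0F(R)]}{\|g\|_\infty}=\E_{\nu_+}F(R)-\E_{\nu_-}F(R)\le\|F'\|_{L^1}(D_++D_-).\qedhere
\]
\end{proof}

\subsection{The dependence on the scale parameter}
For the rest of the section, $d=1$ and $\varphi$ is the $\Nor(0,\beta^2)$ density. Consider the model $\Nor(\vt_1,\vt_2)$ in a small neighborhood of $\vt_0=(0,s)$, so that $U(x)=x^2/(2s)$. The matrix $J$ is diagonal, and
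\[
\langle\cf_\vt,e_x\rangle=(1+\beta^2\vt_2)^{-1/2}\exp\Big(-\frac{\beta^2(x-\vt_1)^2}{2(1+\beta^2\vt_2)}\Big).
\]
With $\kappa=\beta^2/(1+\beta^2s)$, the two components of $h$ are therefore nonzero multiples of
\begin{equation}\label{eq:g12}
g_1(x)=xe^{-\kappa x^2/2},\qquad g_2(x)=(1+\kappa s)^{-3/2}-(1-\kappa x^2)e^{-\kappa x^2/2}.
\end{equation}
Here $b_\eps$ decays faster than every power of $\eps$. The covariance, however, may converge only at first order.

\begin{Proposition}
There is a smooth $p$ for which, in this model, $|\Gamma_{\eps,0}-\Gamma_0|\ge c\eps$ for small $\eps$. Consequently $D\ge c'\eps$ whenever $T\ge C\eps^{-2}$.
\end{Proposition}
\begin{proof}
Let $\Psi$ be the periodic primitive of $m-1$ with mean zero, and put
\[
H(x)=\int_{-\infty}^xh\mu,\qquad H_\eps(x)=\int_{-\infty}^x(h-b_\eps)m^\eps\mu .
\]
By Lemma \ref{lem:osc} and \eqref{eq:heps}, the quantities $z_\eps-1$, $b_\eps$ and $\|h_\eps-h\|_\infty$ are $O(\eps^2)$. In one dimension $K^{-1}=\int_0^1m^{-1}$, and the solution of the multiscale Poisson equation with right side $h-b_\eps$ has derivative $-H_\eps/(\sigma m^\eps\mu)$. Hence
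\[
\Gamma_0=\frac2{\sigma K}\int\frac{HH^\top}\mu\,dx,\qquad
\Gamma_{\eps,0}=\frac2\sigma\int\frac{H_\eps H_\eps^\top}{m^\eps\mu}\,dx+O(\eps^2).
\]
Both $H$ and $H_\eps$ vanish at $\pm\infty$, and $|H|\le C\mu$. Integrating by parts twice, on $(-\infty,x]$ for $x\le0$ and on $[x,\infty)$ for $x>0$, gives
\[
H_\eps=H+\eps\Psi^\eps h\mu+O\big(\eps^2(1+x^2)\mu\big).
\]
Insert this and apply Lemma \ref{lem:osc} to the Schwartz functions $HH^\top/\mu$ and $Hh^\top+hH^\top=(HH^\top)'/\mu$. One more integration by parts yields
\begin{equation}\label{eq:firstorder}
\Gamma_{\eps,0}-\Gamma_0=-\frac{2\eps}{\sigma s}\Big(\int_0^1\frac\Psi m\,dy\Big)\int\frac{xH(x)H(x)^\top}{\mu(x)}\,dx+O(\eps^2).
\end{equation}

The function $\int_{-\infty}^xg_1\mu$ is negative everywhere. The function $g_2$ is even and centered, and it changes sign exactly once on $(0,\infty)$, from negative to positive. So $\int_{-\infty}^xg_2\mu$ is odd, and negative for $x>0$. Thus $xH_1H_2$ has a strict constant sign for $x\neq0$, and the matrix integral in \eqref{eq:firstorder} has a nonzero off-diagonal entry.

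Finally take $p=-\sigma\log m$ with $m(y)=1+t(\cos2\pi y+\sin4\pi y)$. Then $\Psi(y)=t\big(\frac{\sin2\pi y}{2\pi}-\frac{\cos4\pi y}{4\pi}\big)$, and
\[
\int_0^1\frac\Psi m\,dy=\int_0^1\Psi(m-1)^2\,dy+O(t^4)=\frac{3t^3}{16\pi}+O(t^4).
\]
This is nonzero for small $t>0$. The claim about $D$ follows from \eqref{eq:main}.
\end{proof}

\subsection{The range of time horizons}
We return to Example \ref{ex:BKP}, and write $m_l=\int_0^1m(y)\cos(2\pi ly)\,dy$. The central limit theorem below is that of Corollary \ref{cor:clt}.

\begin{Proposition}
Let $T_\eps\to\infty$.
\begin{enumerate}
\item[(i)] Let $V(x)=x^2/2$, $s=\sigma/\alpha$ and $s_*=s(1+\beta^2s)/(1+2\beta^2s)$. If $l$ is the least positive integer with $m_l\ne0$, then the central limit theorem holds if and only if
\[
T_\eps=o\big(\eps^4\exp(4\pi^2l^2s_*/\eps^2)\big).
\]
If there is no such integer, it holds for every $T_\eps$.
\item[(ii)] Let $k\ge1$, $\alpha=\sigma$ and $m_1\ne0$. If $\limsup_{\eps\to0}\eps^{2k}T_\eps=\infty$, then the central limit theorem fails for some $V\in C^k$ with $V(0)=0$ that equals $x^2/2$ outside a compact set.
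\end{enumerate}
\end{Proposition}
\begin{proof}
(i) The function $h$ is a nonzero multiple of $g_2$ in \eqref{eq:g12}. Since $s_*=s/(1+\kappa s)$, Gaussian integration gives
\[
F(\omega):=\int\cos(\omega x)g_2\mu\,dx
=\frac{e^{-s\omega^2/2}}{(1+\kappa s)^{3/2}}-\frac{1-\kappa s_*+\kappa s_*^2\omega^2}{(1+\kappa s)^{1/2}}\,e^{-s_*\omega^2/2}.
\]
Expand $m$ in its absolutely convergent Fourier series. As $g_2\mu$ is even, \eqref{eq:bias} shows that $z_\eps b_\eps$ is a fixed nonzero multiple of $\sum_{j\ge1}m_jF(2\pi j/\eps)$. If all $m_j$ vanish, then $b_\eps=0$. Otherwise $s_*<s$ implies $|b_\eps|\asymp\eps^{-2}\exp(-2\pi^2l^2s_*/\eps^2)$. Now apply Corollary \ref{cor:clt}.

(ii) Choose $\eps_j\le4^{-j}\eps_{j-1}$ with $\eps_j^{2k}T_{\eps_j}\ge8^j$. Choose $\zeta\in C_c^\infty(\R\setminus\{0\})$ such that $\mu(\zeta h)\ne0$ for the quadratic potential. Set
\[
V(x)=\frac{x^2}2+\zeta(x)\sum_{j\ge1}a_j\cos(2\pi x/\eps_j),\qquad a_j=\eta2^{-j}\eps_j^k .
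\]
The series converges in $C^k$. From now on $\mu=Z^{-1}e^{-V}$ and $h$ refer to this potential. By dominated convergence, $\mu(\zeta h)\ne0$ still holds if $\eta>0$ is small. All derivatives of $h$ are bounded, since $\varphi$ is Gaussian.

Let $V_j$ be obtained from $V$ by keeping only the terms of index less than $j$. Since $\sum_{i>j}a_i=o(a_j)$, we have, uniformly in $x$,
\[
\mu=Z^{-1}e^{-V_j}\big(1-a_j\zeta\cos(2\pi x/\eps_j)+o(a_j)\big).
\]
Insert this in \eqref{eq:bias} with $\eps=\eps_j$. We have $\|he^{-V_j}\|_{W^{k+1,1}}\le C/\eps_{j-1}$, so by Lemma \ref{lem:osc} the first term contributes $O(\eps_j^{k+1}/\eps_{j-1})=o(a_j)$. In the second term, $V_j\to V$ uniformly and $(m(y)-1)\cos2\pi y$ has mean $m_1$. Therefore
\[
z_{\eps_j}b_{\eps_j}=-a_j\big(m_1\mu(\zeta h)+o(1)\big),
\]
and $\sqrt{T_{\eps_j}}|b_{\eps_j}|\ge c\,2^{j/2}\to\infty$.
\end{proof}

\section{Unknown diffusion matrix}\label{sec:diffusion}
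The invariant law does not determine $\sigma K$. We therefore apply the MDE to consecutive pairs of observations, as in characteristic function methods for time series \cite{Fe}. Consider the model
\begin{equation}\label{eq:pairmodel}
dX=-\Sigma\nabla U_a(X)\,dt+\sqrt{2\Sigma}\,dW,\qquad U_a=\sum_{i=1}^{q_0}a_iV_i,\qquad\vt=(a,\Sigma),
\end{equation}
with $\Sigma$ symmetric. Its invariant density is $\mu_a\propto e^{-U_a}$, and its semigroup is denoted by $P^\vt_t$. The data solve \eqref{eq:multi} with $U=U_{a_0}$, and $\vt_0=(a_0,\sigma K)\in\Theta$.

\medskip\noindent\textbf{Assumption (D).}
The $V_i$ are smooth, each of their derivatives grows at most polynomially, and $1,V_1,\dots,V_{q_0}$ are linearly independent. Uniformly on a neighborhood of $\overline\Theta$, we have $\Sigma\ge cI$, $x\cdot\nabla U_a(x)\ge c|x|^2-C$ and $\nabla^2U_a\ge-CI$.
\medskip

This covers the quadratic and quartic potentials of \cite[Section 5]{BKP}. It implies the conditions on $U$ in (L), which are all that Lemma \ref{lem:mix} and Proposition \ref{prop:semigroup} use.

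Fix $\tau>0$, and let $\varphi$ be the $\Nor(0,\beta^2I_{2d})$ density. For $T=n\tau$, define $\hvt_T$ and $h$ as in Section \ref{sec:setting}, with $2d$ in place of $d$ and with
\[
\ecf_T(u,v)=\frac1n\sum_{j=0}^{n-1}e_u(X_\eps(j\tau))\,e_v(X_\eps((j+1)\tau)),\qquad\cf_\vt(u,v)=\mu_a(e_uP_\tau^\vt e_v).
\]

\begin{Lemma}\label{lem:pair}
Under (D), this model satisfies (M). Moreover, every spatial derivative of $P_te_u$ and of $\partial_tP_te_u$ is bounded by a polynomial in $|x|+|u|$, uniformly for $t\le\tau$.
\end{Lemma}
\begin{proof}
\emph{Smoothness.} Let $X$ solve \eqref{eq:pairmodel} from $x$, and put $B=-\Sigma\nabla U_a$. Then $Y=X-\sqrt{2\Sigma}W$ solves the ordinary differential equation $\dot Y=B(Y+\sqrt{2\Sigma}W)$. In the inner product defined by $\Sigma^{-1}$, the Jacobian of $B$ is bounded above, because $y^\top\Sigma^{-1}(DB)y=-y^\top\nabla^2U_a\,y\le C|y|^2$. Gronwall's lemma bounds $\sup_{t\le\tau}|Y(t)|$ by a polynomial in $|x|+\sup_{t\le\tau}|W(t)|$.

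Each derivative of $Y$ in $(x,\vt)$ solves a linear equation with matrix $DB(X(t))$. Its forcing term is polynomially bounded in $X$, $W$ and the derivatives of lower order. By induction, all derivatives satisfy polynomial bounds of the same kind. Differentiating under the expectation proves the claim about $P_te_u$, and hence about $\partial_tP_te_u=\cA P_te_u$. The density $\mu_a$ and its $a$-derivatives have uniform Gaussian tails. So $\vt\mapsto\cf_\vt\in\mathcal H$ is smooth near $\overline\Theta$.

\emph{Identifiability.} If $\cf_\vt=\cf_{\vt_0}$, then $\mu_a=\mu$, so $a=a_0$, and $P_\tau^\vt=P_\tau$ on $L^2(\mu)$. As observed in \cite{HS}, a self-adjoint generator is determined by its semigroup at one positive time. Hence $\Sigma=\sigma K$. Compactness of $\overline\Theta$ gives $d_\eta>0$.

\emph{Nondegeneracy.} Suppose that the derivative of $\cf_\vt$ at $\vt_0$ vanishes in a direction $(\dot a,\dot\Sigma)$. By continuity it vanishes at every $(u,v)$. Taking $v=0$ shows that $\sum_i\dot a_iV_i$ is constant, so $\dot a=0$. Let $P_t^{(s)}$ correspond to $(a_0,\sigma K+s\dot\Sigma)$, and put $\dot\cE(f,g)=\mu(\dot\Sigma\nabla f\cdot\nabla g)$. For $f,g\in H^1(\mu)$ and $t>0$, Duhamel's formula reads
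\[
\mu\big(g(P_t^{(s)}-P_t)f\big)=-s\int_0^t\dot\cE\big(P^{(s)}_{t-t'}f,P_{t'}g\big)\,dt' .
\]
For small $s$, the semigroups are uniformly bounded on $H^1(\mu)$. The formula thus shows that $P_t^{(s)}f\to P_tf$ weakly in $H^1(\mu)$ as $s\to0$. Dividing by $s$ and letting $s\to0$, we find that the bounded bilinear form
\[
\mathcal B(f,g)=\int_0^\tau\dot\cE(P_{\tau-t}f,P_tg)\,dt
\]
vanishes on all pairs $(e_u,e_v)$. The exponentials span a dense subspace of $H^1(\mu)$, as one sees by periodizing a $C_c^\infty$ function with a large period. Hence $\mathcal B=0$.

The identity $\mu((x\cdot\nabla U)f^2)=d\,\mu(f^2)+2\mu(fx\cdot\nabla f)$ gives $\||x|f\|_{L^2(\mu)}\le C\|f\|_{H^1(\mu)}$. By Rellich's theorem, $H^1(\mu)$ embeds compactly in $L^2(\mu)$. So $\cA$ has eigenfunctions $\phi_i$ whose span is dense in $H^1(\mu)$. Since $\mathcal B(\phi_i,\phi_j)$ is a positive multiple of $\dot\cE(\phi_i,\phi_j)$, we get $\dot\cE=0$. Testing on linear functions gives $\dot\Sigma=0$.
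\end{proof}

Let $\bar Y_j=(X(j\tau),X((j+1)\tau))$ for the stationary solution $X$ of \eqref{eq:hom}, and put $\Gamma=\tau\sum_{j\in\Z}\Cov(h(\bar Y_0),h(\bar Y_j))$. We call $p$ \emph{symmetric} if $p(y_0+y)=p(y_0-y)$ for some $y_0$ and all $y$. Sums $\sum_ic_i\sin(2\pi y_i)$ are examples.

\begin{Theorem}\label{thm:pair}
Assume (D), and let the initial law be admissible. Then $\Gamma$ is positive definite, and for all small $\eps$ and all $T\in\tau\N$,
\[
\dc\big(\sqrt T(\hvt_T-\vt_0),\,\Nor(0,\Gamma)\big)\le C\big(T^{-1/2}+\sqrt T\,\eps\big).
\]
If $p$ is symmetric, the bound improves to $C(T^{-1/2}+\sqrt T\,\eps^2)$.
\end{Theorem}
\begin{proof}
Reversibility and the symmetry of $\varphi$ give $h(x,y)=h(y,x)$. For $w\in\R^q\setminus\{0\}$, let $g=w\cdot h$ and $g_0(x)=\E[g(\bar Y_0)\mid X(0)=x]$. Then also $\E[g(\bar Y_0)\mid X(\tau)]=g_0(X(\tau))$, so
\[
\Cov(g(\bar Y_0),g(\bar Y_j))=\mu(g_0P_{(j-1)\tau}g_0)\ge0,\qquad j\ge1.
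\]
Thus $w^\top\Gamma w\ge\tau\Var g(\bar Y_0)$. This is positive because $g$ is continuous, centered and nonzero, and $\bar Y_0$ has full support.

As in the proof of Theorem \ref{thm:main}, the chain $Y_j=(X_\eps(j\tau),X_\eps((j+1)\tau))$ satisfies (E) uniformly in $\eps$. Its invariant law has characteristic function $\cf_\eps(u,v)=\mu_\eps(e_uP^\eps_\tau e_v)$. In the pointwise bounds below, constants may grow polynomially in the frequencies. Proposition \ref{prop:semigroup} and \eqref{eq:means} give $\cf_\eps-\cf_{\vt_0}=O(\eps)$. For symmetric $p$, Lemma \ref{lem:symmetric} gives $O(\eps^2)$. By Lemma \ref{lem:G}, $\vt_\eps-\vt_0$ and $\|h_\eps-h\|_\infty$ have the same order, where $\vt_\eps$ and $h_\eps$ are defined from $\cf_\eps$ as before.

For $j\ge1$, the stationary covariance of $e_{(u,v)}(Y_0)$ and $e_{(u',v')}(Y_j)$ equals
\[
\Cov_{\mu_\eps}\big(e_vP_\tau^\eps e_u,\ P^\eps_{(j-1)\tau}(e_{u'}P_\tau^\eps e_{v'})\big).
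\]
By \eqref{eq:gap}, \eqref{eq:means} and \eqref{eq:semigroup}, replacing the two inner operators $P_\tau^\eps$ by $P_\tau$ costs $O(\eps e^{-\lambda j\tau})$. Lemma \ref{lem:pair} then allows us to apply \eqref{eq:correlation}. So this covariance differs from its homogenized counterpart by $O(\eps e^{-\lambda j\tau/4})$. For $j=0$ the same holds by the estimate for $\cf_\eps$.

By \eqref{eq:h}, $h$ is an integral of exponentials against a complex measure with finite moments of all orders. Integrating the last estimate and summing over $j$, we get $|\tau\sV(h_\eps,h_\eps)-\Gamma|\le C\eps$. Proposition \ref{prop:chain} and \eqref{eq:gauss} now bound the distance in the theorem by
\[
C\big(T^{-1/2}+\eps+\sqrt T|\vt_\eps-\vt_0|\big).
\]
Both claims follow, since $2\eps\le T^{-1/2}+\sqrt T\eps^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
Multiscale data affect the law of the MDE in two ways. They move its center by about $b_\eps$, which is very small for smooth potentials and alone decides which horizons are permitted. They also change its covariance by $O(\eps)$, an order that can be attained even for a quadratic potential. Once both effects are accounted for, the normal approximation has the classical accuracy $T^{-1/2}$ in every dimension, uniformly in the scale and in the sampling step.

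Some questions remain. We have not tracked the dependence of the constants on the dimension, and we do not claim that the horizons allowed by Theorem \ref{thm:pair} are optimal. Proposition \ref{prop:chain} needs neither reversibility nor continuous paths. An extension to jump processes or non-reversible dynamics would therefore follow from a uniform version of (E) and a counterpart of Proposition \ref{prop:semigroup}, together with a nondegenerate limiting covariance.

\appendix
\section{Technical results}\label{app}
The first lemma is a variant of \cite[Proposition A.3]{BKP}. We write $\Delta^{-1}$ for the inverse Laplacian on periodic functions with mean zero.

\begin{Lemma}\label{lem:osc}
Let $g\in C(\T^d)$ have mean zero, and let $F\in W^{k,1}(\R^d)$. Then $|\int g^\eps F\,dx|\le C(g,k)\eps^k\|F\|_{W^{k,1}}$. For fixed $F$, the integral is $o(\eps^k)$.
\end{Lemma}
\begin{proof}
We have $g=\nabla\cdot\nabla\Delta^{-1}g$, and $\nabla\Delta^{-1}g$ is continuous with mean zero. By iteration, $g=\sum_{|\beta|=k}\partial^\beta g_\beta$ with continuous $g_\beta$ of mean zero. The integral therefore equals $(-\eps)^k\sum_\beta\int g_\beta^\eps\,\partial^\beta F\,dx$. The functions $g_\beta^\eps$ are bounded and tend to zero weakly-$*$ in $L^\infty$.
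\end{proof}

In particular,
\begin{equation}\label{eq:means}
|\mu_\eps(f)-\mu(f)|=\frac1{z_\eps}\Big|\int(m^\eps-1)(f-\mu(f))\mu\,dx\Big|\le C\eps\|f\mu\|_{W^{1,1}}.
\end{equation}
Below, $\|\cdot\|_r$ is the norm of $L^r(\mu)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For $f\in C^2$ and $s\ge0$, we put $[f]_s=\sup_x\langle x\rangle^{-s}(|f|+|\nabla f|+|\nabla^2f|)$.

\begin{Proposition}\label{prop:semigroup}
Let $U$ be as in (L), and let $[f]_s,[g]_s<\infty$. For all $\eps\in(0,1]$ and $t\ge0$,
\begin{align}
\big\|(P_t^\eps f-\mu_\eps(f))-(P_tf-\mu(f))\big\|_2&\le C_s\,\eps\,e^{-\lambda t/4}[f]_s,\label{eq:semigroup}\\
\big|\Cov_{\mu_\eps}(g,P_t^\eps f)-\Cov_\mu(g,P_tf)\big|&\le C_s\,\eps\,e^{-\lambda t/4}[f]_s[g]_s.\label{eq:correlation}
\end{align}
\end{Proposition}
\begin{proof}
We may assume that $f$ and $g$ are real, $\mu(f)=0$ and $[f]_s,[g]_s\le1$. Put $f_t=P_tf$ and $\dot f_t=\cA f_t=P_t\cA f$.

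\emph{Step 1: weighted bounds for $f_t$.} The functions $f$ and $\cA f$ are centered and bounded in $L^8(\mu)$. Interpolating between decay in $L^2$ and contraction in $L^8$ gives $\|f_t\|_4+\|\dot f_t\|_4\le Ce^{-\lambda t/3}$. Since $\mu$ has all moments, H\"older's inequality gives the same decay for $\|\langle x\rangle^jf_t\|_2$ and $\|\langle x\rangle^j\dot f_t\|_2$, for every $j\ge0$.

Let $\zeta\in C_c^\infty$. Testing the equation $\cA f_t=\dot f_t$ with $\zeta^2f_t$ yields
\[
\|\zeta\nabla f_t\|_2^2\le C\big(\|\zeta f_t\|_2\|\zeta\dot f_t\|_2+\|f_t\nabla\zeta\|_2^2\big).
\]
Next, $\sigma K_{ij}\partial_{ij}f_t=\dot f_t+\sigma K\nabla U\cdot\nabla f_t$, so $f_t\in H^2_{\rm loc}$. For $v\in H^2_{\rm loc}$ and $\omega\in C_c^1$,
\[
\int\omega\big(|\nabla^2v|^2-(\Delta v)^2\big)dx=\int\partial_i\omega\,\big(\partial_iv\,\Delta v-\partial_jv\,\partial_{ij}v\big)dx .
\]
Use this with $v=f_t$ and $\omega=\zeta^2\mu$, in linear coordinates in which $K=I$. By Young's inequality,
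\[
\|\zeta\nabla^2f_t\|_2\le C\big(\|\zeta\dot f_t\|_2+\|(|\nabla\zeta|+|\zeta\nabla U|)\nabla f_t\|_2\big).
\]
Take $\zeta=\langle x\rangle^j\zeta_0(x/R)$ with a cutoff function $\zeta_0$, and let $R\to\infty$ in both estimates. Since $\nabla U$ has polynomial growth, we obtain for every $j\ge0$
\begin{equation}\label{eq:reg}
\big\|\langle x\rangle^j(|f_t|+|\dot f_t|+|\nabla f_t|+|\nabla^2f_t|)\big\|_2\le C_je^{-\lambda t/3}.
\end{equation}
The spectral theorem also gives $\int_0^\infty e^{\lambda t/2}\|\nabla\dot f_t\|_2^2\,dt\le C\|\cA f\|_2^2$. Hence the function
\[
N(t)=\|\nabla\dot f_t\|_2+\|\nabla^2f_t\|_2+\big\|(1+|\nabla U|)(|\dot f_t|+|\nabla f_t|)\big\|_2
\]
satisfies $\int_0^\infty e^{\lambda t/2}N(t)^2dt\le C$.

\emph{Step 2: the equation for the error.} Put $F_{ij}=m(I_{ij}+\partial_i\chi_j)-K_{ij}$, and define the periodic $C^1$ fields
\[
\Psi=\nabla\Delta^{-1}(m-1),\qquad B_{lij}=\partial_l\Delta^{-1}F_{ij}-\partial_i\Delta^{-1}F_{lj}.
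\]
By \eqref{eq:cell}, we have $\nabla\cdot\Psi=m-1$, $\partial_lB_{lij}=F_{ij}$ and $B_{lij}=-B_{ilj}$. Write $(v,\phi)_\eps=\mu(m^\eps v\phi)$ and $\cE_\eps(v,\phi)=\sigma\mu(m^\eps\nabla v\cdot\nabla\phi)$, and set
\[
\tilde f_t=f_t+\eps\chi_j^\eps\partial_jf_t,\qquad w_t=P_t^\eps f-\tilde f_t .
\]
By Step 1, $w_t\in H^1(\mu)$. As an $L^2(\mu)$-valued function, $w$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. We have
\[
m^\eps\partial_i\tilde f_t-K_{ij}\partial_jf_t=F^\eps_{ij}\partial_jf_t+\eps(m\chi_j)^\eps\partial_{ij}f_t .
\]
Subtract the weak equations for $P_t^\eps f$ and $f_t$, tested with $\phi\in C_c^\infty$. Integrate by parts in the terms containing $m^\eps-1=\eps\nabla\cdot(\Psi^\eps)$ and $F_{ij}^\eps=\eps\partial_l(B^\eps_{lij})$. The second derivatives of $\phi$ cancel by the antisymmetry of $B$. The result is
\begin{equation}\label{eq:error}
(\partial_tw_t,\phi)_\eps+\cE_\eps(w_t,\phi)=\eps\,\mathcal R_t(\phi),
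\end{equation}
where
\begin{equation}\label{eq:residual}
\begin{aligned}
\mathcal R_t(\phi)={}&\int\Psi^\eps\cdot\nabla(\mu\dot f_t\phi)\,dx
-\int(m\chi_j)^\eps\big(\partial_j\dot f_t\,\phi+\sigma\partial_{ij}f_t\,\partial_i\phi\big)\mu\,dx\\
&+\sigma\int B^\eps_{lij}\,\partial_l(\mu\partial_jf_t)\,\partial_i\phi\,dx .
\end{aligned}
\end{equation}
Since $\nabla\mu=-\mu\nabla U$, we have $|\mathcal R_t(\phi)|\le CN(t)\|\phi\|_{H^1(\mu)}$. By density, \eqref{eq:error} holds for all $\phi\in H^1(\mu)$.

\emph{Step 3: the energy estimate.} Take $\phi=\bar w_t:=w_t-\mu_\eps(w_t)$. The uniform Poincar\'e inequality gives $\|\bar w_t\|^2_{H^1(\mu)}\le C\cE_\eps(\bar w_t,\bar w_t)$. By Young's inequality,
\begin{equation}\label{eq:energy}
\frac d{dt}(\bar w_t,\bar w_t)_\eps+\cE_\eps(\bar w_t,\bar w_t)\le C\eps^2N(t)^2 .
\end{equation}
Now $\cE_\eps(\bar w_t,\bar w_t)\ge\lambda(\bar w_t,\bar w_t)_\eps$ and $w_0=-\eps\chi_j^\eps\partial_jf$. Multiplying by $e^{\lambda t/2}$ and integrating gives $\|\bar w_t\|_2\le C\eps e^{-\lambda t/4}$. Moreover,
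\[
P_t^\eps f-\mu_\eps(f)-f_t=\bar w_t+(\tilde f_t-f_t)-\mu_\eps(\tilde f_t).
\]
The last two terms are $O(\eps e^{-\lambda t/3})$ in $L^2(\mu)$, by \eqref{eq:reg} and \eqref{eq:means}. This proves \eqref{eq:semigroup}. It follows that $\Cov_{\mu_\eps}(g,P_t^\eps f)=\mu_\eps(gf_t)+O(\eps e^{-\lambda t/4})$. Applying \eqref{eq:means} and \eqref{eq:reg} to $gf_t$ proves \eqref{eq:correlation}.
\end{proof}

For symmetric $p$, a duality argument of the Aubin--Nitsche kind gains one more power of $\eps$.

\begin{Lemma}\label{lem:symmetric}
Assume (D) and let $p$ be symmetric. There are $C$ and $s$ such that
\[
|\mu_\eps(e_uP_\tau^\eps e_v)-\mu(e_uP_\tau e_v)|\le C\eps^2(1+|u|+|v|)^s .
\]
\end{Lemma}
\begin{proof}
All implied constants may grow polynomially in $u$ and $v$. Let $f=e_v$ and $g=e_u$. We use the notation of the preceding proof for both functions, with the forms extended bilinearly. Centering is unnecessary, since adding a constant to $f$ changes neither $w_t$ nor $\mathcal R_t$.

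About the center of symmetry, $m$ is even. By uniqueness in \eqref{eq:cell}, $\chi$ is odd and $\nabla\chi$ is even. Hence the coefficients $\Psi$, $m\chi$ and $B$ in \eqref{eq:residual} are all odd. Odd periodic functions have mean zero. By Lemma \ref{lem:pair}, the non-oscillating factors in all integrals below belong to $W^{2,1}$, uniformly for $t\le\tau$.

Testing \eqref{eq:error} with $P^\eps_{\tau-t}g$ and integrating in time gives
\[
(P_\tau^\eps f,g)_\eps=(\tilde f_\tau,g)_\eps+(w_0,P_\tau^\eps g)_\eps+\eps\int_0^\tau\mathcal R_t(P^\eps_{\tau-t}g)\,dt .
\]
By Lemma \ref{lem:osc}, the first term is $\mu(gP_\tau f)+O(\eps^2)$. By \eqref{eq:semigroup} and \eqref{eq:means}, the second is $-\eps\mu((m\chi_j)^\eps\partial_jf\,P_\tau g)+O(\eps^2)$, which is $O(\eps^2)$ by Lemma \ref{lem:osc}.

For the third term, apply \eqref{eq:energy} to $g$. Together with $\mu_\eps(P_t^\eps g-\tilde g_t)=O(\eps)$, it gives
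\[
\int_0^\tau\|P_t^\eps g-\tilde g_t\|^2_{H^1(\mu)}\,dt=O(\eps^2).
\]
So replacing $P^\eps_{\tau-t}g$ by $\tilde g_{\tau-t}$ changes the third term by $O(\eps^2)$. In $L^2(\mu)$ we have $\tilde g_t=g_t+O(\eps)$ and $\partial_i\tilde g_t=(I_{ij}+\partial_i\chi_j)^\eps\partial_jg_t+O(\eps)$. Up to $O(\eps)$, the quantity $\mathcal R_t(\tilde g_{\tau-t})$ is therefore a sum of oscillatory integrals with odd periodic factors. These are $O(\eps)$ by Lemma \ref{lem:osc}, so the third term is $O(\eps^2)$ as well. Division by $z_\eps=1+O(\eps^2)$ completes the proof.
\end{proof}

\end{document}
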